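# Tokenwise Codes Are Asymptotically Optimal for Sparse Reads of a Value Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention query often needs a weighted sum of a few cached values whose positions were unknown when the cache was written. ReadKV encodes each token separately and divides the read budget among the tokens. We ask whether any other data structure can do better.

Suppose that a query places weights of size at most one on $k$ arbitrary positions out of $T$ and reads $\Theta(k)$ bits in $J$ batches. The cache holds $W$ bits per token, and each stored bit may depend on every value. For fixed value dimension, we determine the optimal mean-squared error up to $o(k)$ when $k,W\to\infty$ and $WJ\log T=(T/k)^{o(1)}$. For i.i.d. values of finite variance, it equals the optimum of a separable allocation problem with a single-token distortion curve $D_J$. For worst-case unit values, the curve becomes $D_J/(1-D_J)$. Tokenwise codes attain both limits. In this regime, neither quantization across tokens nor precomputed sums reduce the leading-order error.

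For Gaussian values we also prove a finite reverse-water-filling lower bound that allows any dimension, any cell width, and fully adaptive reads. Finally, each additional read batch strictly lowers the optimal error for some value distribution.

## 1 Introduction

A key–value (KV) cache is written before its queries arrive. Bhandari, Gretta, Balasubramanian, and Kasiviswanathan [1] model this with separate budgets for stored and fetched bits. Their method, ReadKV, keeps a progressive code for each cached scalar. Given attention weights $a_j$, its value reader chooses depths $t_j$ that minimize $\sum_j a_j^2D(t_j)$, where $D$ is the distortion curve of the code. They prove that a greedy rule finds the best depths for that code.

Their model permits much more than this design. Joint quantization of several tokens lowers the distortion per stored bit. Spare memory can hold many overlapping joint codes, and the query can choose among them. The reader also needs only one sum, so it might avoid reconstructing its terms. The lower bounds in [1] do not exclude these strategies, because they concern readers whose addresses ignore the query.

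We show that none of these strategies helps to leading order when attention is sparse, its support is unrestricted, and storage per token is subpolynomial in $T/k$. Our contributions are as follows.

- **Independent values.** In fixed dimension, we determine the asymptotically optimal error over all encoders and all $J$-batch readers with $\Theta(k)$ probes (Theorem 1). At accuracy $\varepsilon k$, the converse requires $T/k\ge(WJ\ln T)^C$ for a constant $C$. The answer is the allocation objective of [1], evaluated with the best single-token curve.

- **Worst-case values.** In the same regime, we determine the minimax error for arbitrary unit vectors (Theorem 2). An optimal protocol uses unbiased tokenwise estimates and samples tokens of small weight.

- **Wide cells.** For Gaussian values, reverse water-filling bounds the error of every fully adaptive reader, up to an explicit remainder (Theorem 3). If cells hold a fixed number of bits per coordinate, the normalized remainder vanishes as $T/k\to\infty$ at fixed rates, uniformly in the dimension.

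- **Adaptivity.** The batch classes of [1] form a strict hierarchy for sparse weighted sums (Corollary 4). Two batches already beat one for Gaussian scalars.

These results concern the value stage. They do not charge for computing the attention weights.

## 2 Partial-Read Value Model

There are $T\ge3$ values $x_1,\dots,x_T\in\mathbb R^m$. An encoder sees all of them and writes $Z\in\{0,1\}^w$, where $w\le WT$ and $W\ge2$. Our $W$ counts bits per token, whereas [1] counts bits per scalar.

A query consists of distinct positions $S=(S_1,\dots,S_k)$ and weights $a\in(0,1]^k$. Its answer is
$$o=\sum_{j=1}^k a_jx_{S_j}.$$
Dividing by $\sum_ja_j$ gives the usual attention normalization.

As in [1], a $\mathsf{staged}(J)$ reader requests at most $J$ batches of addresses. Each batch, including its size, may depend on the query and on earlier replies. At most $r$ bits are read on every execution. Taking $J=r$ gives the fully branching class. A decoder returns $\widehat o$ from the query and the replies. Public and private randomness are allowed, and computation is free.

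For a law $\mu$ on $\mathbb R^m$, define
$$
\mathcal R_J^\mu=\inf_\Pi\max_S\ \mathbb E_{x\sim\mu^{\otimes T},\,\Pi}\|o-\widehat o\|^2,
\qquad
\mathcal R_J^{\rm wc}=\inf_\Pi\max_S\sup_{\|x_1\|=\dots=\|x_T\|=1}\mathbb E_\Pi\|o-\widehat o\|^2 .
$$
The infima range over $\mathsf{staged}(J)$ protocols with budgets $(W,r)$. Our lower bounds let the encoder know $a$. Our constructions do not use this knowledge.

The hard queries select one position from each of $k$ fixed blocks. They are limits of softmax patterns for one fixed key cache of dimension $2k$. To see this, put the keys of block $j$ at distinct points of the unit circle in the $j$th coordinate plane. Give the query the component $M+\ln a_j$ along the key at $S_j$, and let $M\to\infty$. If the encoder sees keys of much smaller dimension, fewer patterns occur, and our lower bounds need not apply.

## 3 Tokenwise Cache Design

### 3.1 Single-Token Quantizers

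A *$J$-batch quantizer* is a finite rooted tree of height at most $J$, with a reconstruction point at each leaf and a measurable map from $\mathbb R^m$ to the leaves. Each internal node has $2^c$ children for some integer $c\ge1$ and costs $c$ bits. The *length* of an input is the total cost along its path. The one-node tree has length zero.

Let $D_J(t)$ be the infimum of $\mathbb E\|X-Q(X)\|^2$, where $X\sim\mu$ and $Q$ is a random $J$-batch quantizer, independent of $X$, with mean length at most $t$. Only the mean length and distortion of each component matter, so finite mixtures suffice.

The function $D_J$ is convex and nonincreasing. With $\sigma^2=\mathbb E\|X\|^2$, convexity gives
$$D_J((1-\gamma)t)\le D_J(t)+\gamma\sigma^2\qquad(0\le\gamma\le1).\tag{1}$$
The curve $D_1$ is the lower convex envelope of the optimal $2^c$-point distortions. Unlimited height allows every finite prefix code.

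### 3.2 Allocation Under a Read Budget

With infima over $t_j\ge0$ satisfying $\sum_jt_j\le r$, set
$$
\Phi_J(a,r)=\inf_t\sum_ja_j^2D_J(t_j),
\qquad
\Psi_J(a,r)=\inf_t\sum_ja_j^2\frac{D_J(t_j)}{1-D_J(t_j)} .
$$
In $\Psi_J$, the law $\mu$ is always uniform on the unit sphere.

**Algorithm 1 (Tokenwise protocol).**

*Public input.* A finite family $\mathcal Q$ of quantizers whose reconstruction points are centroids.

*Encoder.* For each token, store its path in every member of $\mathcal Q$, padded to a fixed length. For worst-case values, first apply an independent public Haar orthogonal matrix to each token.

*Reader.* Choose rates that nearly minimize $\Phi_J$ or $\Psi_J$, leaving a small part of the budget unused. Independently for each selected token, draw a quantizer from a mixture with that rate. Follow the $k$ paths in parallel, one tree level per batch. Stop if the next batch would exceed the budget.

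*Decoder.* Return the weighted sum of the reconstructions. For worst-case values, first undo each rotation and divide by one minus the distortion of that token's mixture. After an early stop, return $\sum_ja_j\mathbb E_\mu X$.

## 4 Performance Guarantees for Sparse Reads

This section compares Algorithm 1 with all protocols in the model. The appendices contain complete proofs.

### 4.1 Independent Values

**Theorem 1 (Read–Error Tradeoff).** *Fix a law $\mu$ on $\mathbb R^m$ with finite second moment, $L\ge1$, and $\varepsilon>0$. There is a constant $C=C(\mu,L,\varepsilon)$ such that the following hold for all $J\ge1$, $a\in(0,1]^k$, and $k/L\le r\le Lk$.*

*(a) If*
$$T/k\ge(WJ\ln T)^C,\tag{2}$$
*then $\mathcal R_J^\mu\ge\Phi_J(a,r)-\varepsilon k$.*

*(b) If $k,W\ge C$, then Algorithm 1 has error at most $\Phi_J(a,r)+\varepsilon k$ for every $S$.*

For fixed $W$ and $J$, condition (2) allows $k$ up to $T/\mathrm{polylog}\,T$. For fully branching readers, it allows $k$ up to a small power of $T$.

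Consider standard Gaussian scalars, equal weights, and $r=tk$. The table gives the limiting error divided by $k$. It uses the distortions reported in [1] and the optimal scalar distortions of Max [3].

| Bits read per selected scalar | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| ReadKV's scalar code | .3634 | .1175 | .0348 | .0098 |
| Optimum over all one-batch protocols | .3634 | .1175 | .0345 | .0095 |
| Optimum if the encoder knew $S$ | .2500 | .0625 | .0156 | .0039 |

Thus ReadKV's code is asymptotically optimal for this problem at one and two bits. No storage allowed by (2) recovers the vector-quantization gain in the last row.

Some storage restriction is necessary. Divide the positions into about $k/10$ equal intervals, and store a two-bit code for the sum of every pair within an interval. This uses $W=O(T/k)$. Each query can be split into such pairs, leaving at most one token per interval unread. With $k$ probes the error is at most $(.1175+.1+o(1))k$, which is below $.3634k$.

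The converse has three steps. First, we hide each batch among random extra addresses. The resulting transcript contains everything the reader saw, but reveals little about $S$. Second, this uncertainty prevents the errors of different tokens from cancelling. Third, for each $j$, we simulate the transcript by a quantizer for the single value $x_{S_j}$. Its length is bounded by the information that the transcript reveals about the *position* $S_j$. Because the positions are independent, these lengths sum to at most $(1+o(1))r$.

### 4.2 Worst-Case Values

Centroid reconstructions shrink toward the mean. If the selected values are aligned, their biases add. The next theorem identifies the cost of guarding against this.

**Theorem 2 (Minimax Tradeoff).** *Fix $m\ge1$, $L\ge1$, and $\varepsilon>0$. There is a constant $C=C(m,L,\varepsilon)$ such that, if $k,W\ge C$ and (2) holds, then for all $a\in(0,1]^k$ and $k/L\le r\le Lk$,*
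$$\bigl|\mathcal R_J^{\rm wc}-\Psi_J(a,r)\bigr|\le\varepsilon k .$$
*Algorithm 1 attains the upper bound.*

Competing decoders may be biased and nonlinear. For $m=1$, the values are signs and $D_J(t)=(1-t)_+$. The theorem then says that Horvitz–Thompson sampling [4] from the raw array is asymptotically minimax among all data structures satisfying (2).

For the converse, we slightly tilt the law of the selected values. Bounded worst-case error forces the bias to have a small derivative at some tilt. We apply Theorem 1's converse at that tilt, with modified weights, and optimize the modification.

### 4.3 Wide Cells and Fully Adaptive Reads

The constants above depend on $m$. This dependence can be removed from a water-filling bound when memory is fetched in wide cells. In this subsection, each cell holds $\beta$ bits, total storage is at most $WT$ bits, and $r$ counts cell probes.

**Theorem 3 (Finite Water-Filling Converse).** *Let the values be independent $N(0,I_m)$ vectors. Let $N=\lfloor T/k\rfloor\ge2$, $\Lambda=\max\{1,W/m\}$, and $0<\delta<1$. Put*
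$$\eta=\frac{2+2(r/k)\ln(\Lambda/\delta)}{\ln N}.$$
*For every $a\in(0,1]^k$, every fully branching protocol satisfies*
$$
\frac1m\max_S\mathbb E\|o-\widehat o\|^2\ \ge
\min_{\substack{t_j\ge0\\ \sum_jt_j\le\beta r/m}}\sum_ja_j^24^{-t_j}
-\Bigl(4\delta+\frac{8\sqrt\eta}{\delta}\Bigr)k .
$$

When $\beta=m$, one cell is one ReadKV value refinement. The remainder then depends only on the per-scalar rates and $T/k$. The table in [1] satisfies $D(t)\le3.15\cdot4^{-t}$ for $t\le8$, and their integer-rounding bound loses a factor below $1.264$. Hence, whenever the minimizing depths are at most eight, ReadKV's Gaussian value error is within a factor four of the main term in Theorem 3.

### 4.4 Access Hierarchy

**Corollary 4 (Each Batch Helps).** *Take equal weights $a_j=1$. Let $k,W\to\infty$ with $\ln(T/k)/\ln(W\ln T)\to\infty$.*

*(a) For $\mu=N(0,1)$ and $r=\lfloor1.55k\rfloor$, we have $\mathcal R_1^\mu/k\to0.228\ldots$ and $\limsup\mathcal R_2^\mu/k<0.191$.*

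*(b) For every fixed $J$, there are a finitely supported scalar law $\mu$ and a rate $h$ such that, at $r=\lfloor hk\rfloor$, we have $\mathcal R_J^\mu=\Omega(k)$ and $\mathcal R_{J+1}^\mu=o(k)$.*

## 5 Related Work

The model and allocation objective come from [1]. A companion paper [2] studies one inner product with a dense query. It determines the query-independent risk and, at low read rates, bounds the query-dependent risk within a factor $\pi/2$. Our query family is different, and we do not close that gap. The form $D/(1-D)$ appears in its full-read theorem and in bounds for unbiased compression [5]. Rotation followed by rescaling is a known construction, used for example in EDEN [6]. Our contribution is the converse for arbitrary joint encodings.

Other recent KV-cache theory treats compression by token reweighting [7], water-filling within transform codes [8], and vector codebooks with random access [9]. Locally decodable source coding approaches the rate–distortion limit in *storage* by reading a whole block for each requested symbol [10]. We bound the total reads for many scattered symbols. Neuhoff and Gilbert [11] obtained a similar reduction to scalar quantizers under a different constraint, causality. Access–redundancy bounds for quantized linear queries [12, 13] concern dense queries and linear decoding.

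Several proof tools have clear precedents.

- Revealing a random set of cells is the idea of cell sampling [14, 15]. Direct sums for richness bounds appear in [16], and superadditivity of information cost in [17].
- Splitting probe sets into a core and a dispersed remainder resembles Viola's separator lemma [18] and density-restoring partitions [19]. Our Lemma 5 avoids an additive loss by using the optimality conditions of the log-optimal portfolio [20].
- Lemma 6 is a weak form of the spread lemma [21, 22]. Its proof follows the resampling arguments of Tao [23] and Mossel, Niles-Weed, Sun, and Zadik [24].
- A weak Gaussian observation controls posterior covariance in [25, 26]. Minimax bounds through the derivative of the bias go back to Hodges and Lehmann [27].

The new step is the simulation in Appendix C, which converts information about a position into an actual single-token quantizer.

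## 6 Discussion

For sparse queries with unrestricted positions, separable allocation describes the asymptotic limit of the whole partial-read model. Leading-order improvements must come from better single-token codes, more batches, much larger storage, or structure in the values or attention patterns.

The constants in Theorems 1 and 2 are large, and the remainder in Theorem 3 decays slowly. The results therefore give no numerical certificate at present context lengths. The additive error is informative when $\sum_ja_j^2$ is comparable to $k$. For fully branching readers with $k$ close to $T$, we prove the water-filling bound but leave the exact tradeoff open.

## Appendix Organization

| Topic | Location |
|---|---|
| Random sets of addresses | Appendix A |
| Estimation lemmas | Appendix B |
| Lower bound in Theorem 1 | Appendix C |
| Upper bounds in Theorems 1 and 2 | Appendix D |
| Lower bound in Theorem 2 | Appendix E |
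| Theorem 3 and Corollary 4 | Appendix F |

Information is measured in nats. We repeatedly use the Donsker–Varadhan inequality
$$\mathbb Ef(A,B)\le I(A;B)+\mathbb E_A\ln\mathbb E_{B'}e^{f(A,B')},\tag{3}$$
where $B'$ has the law of $B$ and is independent of $A$.

## A Random Sets of Addresses

All sets in this appendix are subsets of $[w]$. A random set $A$ is *$p$-spread* if $\Pr(F\subseteq A)\le p^{|F|}$ for every $F$. A $\mathrm{Ber}(p)$ set contains each address independently with probability $p$. For fixed $A$ and $U\sim\mathrm{Ber}(p)$,
$$\mathrm{KL}\bigl(\mathrm{Law}(A\cup U)\,\|\,\mathrm{Ber}(p)\bigr)=|A|\ln(1/p).\tag{4}$$

**Lemma 5 (Core Extraction).** *For every random set $A$ and $0<p<1$, there is a jointly distributed $G\subseteq A$ such that $I(A;G)\le\ln(1/p)\,\mathbb E|G|$ and, given $G$, the set $A\setminus G$ is $p$-spread.*

*Proof.* For a law $\pi$ on sets, put $f(A)=\sum_{F\subseteq A}\pi(F)p^{-|F|}$. Choose $\pi$ to maximize $\mathbb E\ln f(A)$. The point mass at the empty set shows that the maximum is nonnegative. Define
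$$\kappa(F)=\mathbb E\bigl[\mathbf 1\{F\subseteq A\}\,p^{-|F|}/f(A)\bigr].$$
Differentiating toward the point mass at $F$ gives $\kappa(F)\le1$. Since $\sum_F\pi(F)\kappa(F)=1$, we have $\kappa=1$ on the support of $\pi$.

Given $A$, choose $G\subseteq A$ with probability $\pi(G)p^{-|G|}/f(A)$. Its marginal law is $\pi$, so
$$I(A;G)=\ln(1/p)\,\mathbb E|G|-\mathbb E\ln f(A)\le\ln(1/p)\,\mathbb E|G| .$$
For $F$ disjoint from $G$, we have $\Pr(F\subseteq A\mid G)=p^{|F|}\kappa(G\cup F)\le p^{|F|}$. ∎

For the next two lemmas, fix $0<q\le1/4$ and an integer $n\ge0$. Put
$$s=1-(1-2\sqrt q)^n\le2n\sqrt q .$$

**Lemma 6 (Spread Coupling).** *A $q$-spread set $A$ can be coupled with $V\sim\mathrm{Ber}(s)$ so that $\mathbb E|A\setminus V|\le2^{-n}\mathbb E|A|$.*

*Proof.* We use induction on $n$; the case $n=0$ is trivial. Draw $V_1\sim\mathrm{Ber}(2\sqrt q)$ independently of $A$. Using fresh randomness, draw $A'$ from the conditional law of $A$ given $A\cup V_1$. Then $A'$ has the law of $A$, and $A'\setminus V_1\subseteq A\cap A'$. By (4) and data processing,
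$$I(A;A')\le\ln\frac1{2\sqrt q}\ \mathbb E|A| .$$
For fixed $A$ and an independent copy $A''$, spreadness gives
$$\mathbb E\,q^{-|A\cap A''|}\le\sum_{F\subseteq A}q^{-|F|}\Pr(F\subseteq A'')\le2^{|A|}.$$
Applying (3) to $\ln(1/q)\,|A\cap A'|$ yields $\mathbb E|A\cap A'|\le\frac12\mathbb E|A|$.

Given $V_1$, the set $A'\setminus V_1$ is $q$-spread, because it lies in $A$ and $A$ is independent of $V_1$. Apply the induction hypothesis to this conditional law, obtaining a Bernoulli set $V'$. Its conditional law does not depend on $V_1$. The pair $(A',V_1\cup V')$ is the required coupling. ∎

**Lemma 7 (From Information to Probes).** *Let $\nu_0$ be a $2p$-spread law, where $2p<q$. Any random set $P\sim\nu$ can be coupled with $V\sim\mathrm{Ber}(s)$ so that*
$$\mathbb E|P\setminus V|\le\frac{\mathrm{KL}(\nu\|\nu_0)}{\ln(q/2p)}+2^{-n}w .$$

*Proof.* Apply Lemma 5 to $P$ with parameter $q$, obtaining $G$. The law of $P$ given $G$ is supported on supersets of $G$. These have $\nu_0$-probability at most $(2p)^{|G|}$. Therefore
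$$
\ln\frac1{2p}\,\mathbb E|G|\le\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(P\mid G)\,\|\,\nu_0\bigr)=\mathrm{KL}(\nu\|\nu_0)+I(P;G).
$$
Since $I(P;G)\le\ln(1/q)\,\mathbb E|G|$, the first term of the claim bounds $\mathbb E|G|$. Now apply Lemma 6 to $P\setminus G$, conditionally on $G$. ∎

## B Estimation Lemmas

### B.1 Separating the Token Errors

The *block experiment* has $k$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_k$, each with $N\ge2$ positions. The values are independent and have finite second moments. Each $S_j$ is uniform in $\mathcal B_j$, independently of the other positions and of all values.

For $\rho>0$, let $Y=\sqrt\rho\,x+\Gamma$, where $\Gamma$ is a standard Gaussian array independent of everything else.

**Lemma 8 (No Cancellation).** *Let $H$ be a finite-valued observation such that $S$ and $x$ are independent given $H$. Suppose that $\eta\ge2(1+I(S;H)/k)/\ln N$. Put $e_u=x_u-\mathbb E[x_u\mid H,Y]$ and $\Delta_j=\mathbb E\|e_{S_j}\|^2$. Every estimate $\widehat o(S,H)$ satisfies*
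$$\mathbb E\|o-\widehat o\|^2\ge\sum_ja_j^2\Delta_j-\frac{8m\sqrt\eta}{\rho}\,k .$$

*Proof.* Define the matrix $\Sigma_H(u,v)=\mathbb E[\langle e_u,e_v\rangle\mid H]$. Given $H$, the query is independent of $(x,Y)$. Conditional least squares therefore gives
$$\mathbb E\|o-\widehat o\|^2\ge\mathbb E\Bigl\|\sum_ja_je_{S_j}\Bigr\|^2=\mathbb E\sum_{j,l}a_ja_l\Sigma_H(S_j,S_l).$$
The diagonal terms sum to $\sum_ja_j^2\Delta_j$. It remains to bound the other terms.

For any vector $z$, the estimate $\sum_uz_uY_u/\sqrt\rho$ of $\sum_uz_ux_u$ has error $m\|z\|^2/\rho$, conditionally on $H$. The posterior mean does at least as well. Hence $0\preceq\Sigma_H\preceq(m/\rho)I$.

Fix $F\subseteq[k]$ and set
$$v(u)=\frac\rho m\sum_{l\notin F}a_l\Sigma_H(u,S_l),\qquad \mathcal L=\{u:|v(u)|>N^{-1/4}\}.$$
Then $\|v\|^2\le k$ and $|\mathcal L|\le k\sqrt N$. Let $\xi$ count the indices $j\in F$ with $S_j\in\mathcal L$. Independence of the positions gives
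$$I(S_F;\mathcal L)\le I(S_F;H\mid S_{F^c})\le I(S;H).$$
For fixed $\mathcal L$ and a fresh copy of $S_F$,
$$\mathbb EN^{\xi/2}\le\prod_j\bigl(1+|\mathcal L\cap\mathcal B_j|/\sqrt N\bigr)\le e^k .$$
Thus (3) gives $\mathbb E\xi\le\eta k$. By Cauchy–Schwarz,
$$\mathbb E\Bigl|\sum_{j\in F}a_jv(S_j)\Bigr|\le kN^{-1/4}+\sqrt k\,\mathbb E\sqrt\xi\le2k\sqrt\eta ,$$
where we used $N^{-1/2}\le2/\ln N\le\eta$.

The off-diagonal sum is four times the average, over uniform $F$, of the sum over $j\in F$ and $l\notin F$. The claim follows. ∎

### B.2 Quantizers with Small Leaks

A *description process* for $X$ is a finite sequence of states $\Omega_0,\Omega_1,\dots$, jointly distributed with $X$. At most $J$ steps, at fixed indices, are *paid*. A paid step appends a binary string whose length is a bounded function of the current state. The other steps are arbitrary and may discard information.

The *cost* $t$ is the expected total paid length. The *leak* is
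$$\ell=I(X;\Omega_0)+\sum_{i\text{ unpaid}}I(X;\Omega_{i+1}\mid\Omega_i).$$
The final state determines either failure or an estimate $\widehat X$.

**Lemma 9 (Removing Leaks).** *For every $\delta>0$ there is $B=B(\mu,\delta)$ with the following property. Let $X\sim\mu'\le2\mu$ have a description process with cost $t$, leak $\ell$, and failure probability $\pi$. Suppose that $\mathbb E[\|X-\widehat X\|^2;\text{ no failure}]\le\Delta$. Put $\tau=\sqrt{\ell+\mathrm{KL}(\mu'\|\mu)}$. Then, for every $K>0$,*
$$D_J(t+K\tau)\le\Delta+\delta+B\,(\tau+t/K+\pi).$$

*Proof.* Replace the process by the Markov chain in $(X,\Omega_i)$ with the same law for every triple $(X,\Omega_i,\Omega_{i+1})$. This preserves all quantities in the statement.

Define an ideal chain as follows. Draw $X^*\sim\mu$, and draw the initial state independently from its marginal law. At unpaid steps, use the conditional law of $\Omega_{i+1}$ given $\Omega_i$ alone. At paid steps, keep the original kernel, extended where necessary by any string of the required length.

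By the chain rule, the divergence of the real chain from the ideal chain is $\tau^2$. By Pinsker's inequality, they can be coupled to agree except with probability at most $\tau$.

Stop the ideal chain before its paid length would exceed $K$. Output zero after such a stop or after failure. Otherwise output $\operatorname{clip}(\widehat X)$, the projection onto the ball of radius $R$.

Fix the auxiliary coins of the ideal chain. Each state is then a function of the earlier paid strings, and so is the next paid length. Each paid string is a function of $X^*$. The ideal chain is therefore a random $J$-batch quantizer. Its mean length is at most $t+K\tau$.

Let $E$ be the event that the chains disagree, the real length exceeds $K$, or the real chain fails. Then $\Pr(E)\le\tau+t/K+\pi$. Put $\omega=\mathbb E_\mu\|X-\operatorname{clip}X\|^2$. The error on $E$ contributes at most $2\omega+8R^2\Pr(E)$. Projection is a contraction, so the error off $E$ contributes at most $(\sqrt\Delta+\sqrt{2\omega})^2$.

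We may assume $\Delta\le\sigma^2$, since $D_J\le\sigma^2$. Choose $R$ so that $2\sigma\sqrt{2\omega}+4\omega\le\delta$, and take $B=8R^2$. ∎

## C Proof of the Main Converse

We prove a version that tolerates small changes in the value law. Appendix E needs this flexibility.

**Proposition 10 (Block Converse).** *Given $\mu,L,\varepsilon$, there is $C\ge1$ with the following property. Consider a block experiment in which the values in $\mathcal B_j$ have law $\mu_j$, with $|d\mu_j/d\mu-1|\le1/C$. Suppose that $w\le WkN$, $k/L\le r\le Lk$, and*
$$N\ge\max\{3,(WJ\ln(kN))^C\}.$$
*Then every $\mathsf{staged}(J)$ protocol has mean-squared error at least $\Phi_J(a,r)-\varepsilon k$.*

Theorem 1(a) follows by taking $N=\lfloor T/k\rfloor$, replacing $W$ by $2W$, and enlarging $C$. Values outside the blocks count as encoder randomness.

*Proof.* Fix the protocol's coins so that its average error does not increase. The protocol is now deterministic. We use parameters $2p<q\le1/4$, $n$, and $\rho$, chosen in Step 5. Write
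$$\lambda=\ln(1/p),\qquad \eta=\frac{2(1+L\lambda)}{\ln N}.$$

**Step 1: A transcript that hides the query.** Start with an empty history $H_0$. The history will contain all bits read so far, so the reader's next batch $A_b$ is determined by $(S,H_{b-1})$. In round $b$, do the following.

1. Apply Lemma 5, with parameter $p$, to the law of $A_b$ given $H_{b-1}$. Draw its core $G_b$ from the resulting kernel, and announce $G_b$.
2. Announce $Z_{G_b}$.
3. Draw a fresh $U_b\sim\mathrm{Ber}(p)$, and announce $P_b=(A_b\setminus G_b)\cup U_b$.
4. Announce $Z_{P_b}$.

Append these four messages to obtain $H_b$, and put $H=H_J$.

Each address message is drawn using only $S$ and earlier messages. Each content message is determined by $x$ and earlier messages. The likelihood of any prefix thus factors into a function of $S$ and a function of $x$. Consequently, $S$ and $x$ are independent given any prefix, and content messages add no information about $S$.

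By Lemma 5, the message $G_b$ adds at most $\lambda\,\mathbb E|G_b|$ nats about $S$. By (4), the message $P_b$ adds at most $\lambda\,\mathbb E|A_b\setminus G_b|$. Since the positions are independent,
$$\sum_jI(S_j;H)\le I(S;H)\le\lambda r.\tag{5}$$

Given the messages preceding $P_b$, the set $A_b\setminus G_b$ is $p$-spread. Its union with an independent $\mathrm{Ber}(p)$ set is $2p$-spread, by the binomial theorem. Thus $P_b$ is conditionally $2p$-spread.

The output is a function of $(S,H)$. Lemma 8 gives
$$\mathbb E\|o-\widehat o\|^2\ge\sum_ja_j^2\Delta_j-8mk\sqrt\eta/\rho.\tag{6}$$

**Step 2: A description of one value.** Fix $j$, and let $u$ be uniform in $\mathcal B_j$. We construct a description process for $X=x_u$. Write $x_{<u}$ for all values before $u$ in a fixed ordering of the $kN$ positions.

Draw independent sets $V_1,\dots,V_J\sim\mathrm{Ber}(s)$, with $s$ as in Appendix A. The state at the start of round $b$ is
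$$\bigl(u,\ x_{<u},\ Y,\ H_{b-1},\ (V_i,Z_{V_i})_{i\ge b}\bigr).$$
The round has five steps.

1. Draw $G_b$ from its law given $H_{b-1}$ and $S_j=u$.
2. Receive $Z_{G_b}$. This step is unpaid.
3. Let $\nu_0$ be the law of $P_b$ given the preceding messages. Let $\nu$ be its law given also $S_j=u$. Draw $P_b$ conditionally on $V_b$, using the coupling of Lemma 7.
4. Receive $Z_{P_b\setminus V_b}$. This is the only paid step.
5. Form $H_b$, and discard $(V_b,Z_{V_b})$.

The following invariant holds at the start of each round. The tuple $(x,Y,u,H_{b-1})$ has the law of $(x,Y,S_j,H_{b-1})$ from Step 1. The sets $V_b,\dots,V_J$ are independent of this tuple and of each other.

Indeed, the factorization in Step 1 shows that an address message is independent of $(x,Y)$ given $S_j$ and the preceding messages. The set $V_b$ is not used before the third step, so the coupling gives $P_b$ its correct conditional law. The later sets are untouched. This proves the invariant by induction.

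We add one stopping rule. Immediately after drawing $G_b$, declare failure and freeze the process if
$$\Pr(S_j=u\mid H_{b-1},G_b)>N^{-1/2}.\tag{7}$$
If the process never fails, output $\mathbb E[x_u\mid H,Y]$. Its error off the failure event is at most $\Delta_j$.

Let $t_j,\ell_j,\pi_j$ be the cost, leak, and failure probability. A bar denotes an average over $j$.

**Step 3: Cost and failure.** In round $b$, the mean of $\mathrm{KL}(\nu\|\nu_0)$ is the information that $P_b$ adds about $S_j$. These terms sum to at most $I(S_j;H)$. Stopping only lowers the cost. Lemma 7 and (5) give
$$\bar t\le\frac rk\cdot\frac{\lambda}{\ln(q/2p)}+J2^{-n}w.\tag{8}$$

For fixed $u$, the probabilities in (7) form a nonnegative martingale with mean $1/N$. If $u$ were independent of $H$, the maximal inequality would bound the failure probability by $N^{-1/2}$. Apply (3) to $\ln\sqrt N$ times the failure indicator. This gives $\pi_j\ln\sqrt N\le I(S_j;H)+\ln2$, and hence
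$$\bar\pi\le\eta.\tag{9}$$

**Step 4: Leaks.** Steps 1, 3, and 5 of a round use only the state and fresh coins. They have zero leak. We must bound the initial information and the second step.

Let $\Theta_0=(Y,(V_i,Z_{V_i})_{i\le J})$. Since the values are independent, the initial information for index $j$ is
$$\frac1N\sum_{u\in\mathcal B_j}I(x_u;\Theta_0\mid x_{<u}).$$
By the chain rule, its average over $j$ is $I(x;\Theta_0)/(kN)$. The Gaussian channel bound and $\mu_j\le2\mu$ give $I(x;Y)\le\rho\sigma^2kN$. The sampled cells add at most $Jsw$ nats. The average initial information is therefore at most $\rho\sigma^2+JsW$.

For the second step of round $b$, put
$$\Theta_b=\bigl(Y,H_{b-1},G_b,(V_i,Z_{V_i})_{i\ge b}\bigr).$$
In the process without stopping, the law of $(x,\Theta_b)$ does not depend on $j$. Given $\Theta_b$, the position $u$ is independent of $x$ and has the posterior probabilities in (7). A position can reach this step without failure only if its posterior probability is at most $N^{-1/2}$. The leak of this step is thus at most
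$$N^{-1/2}\sum_{u\in\mathcal B_j}I(x_u;Z_{G_b}\mid x_{<u},\Theta_b).$$
Summing over $j$ gives $N^{-1/2}I(x;Z_{G_b}\mid\Theta_b)\le N^{-1/2}\mathbb E|G_b|$. Since $\sum_b|G_b|\le r$,
$$\bar\ell\le\rho\sigma^2+JsW+L/\sqrt N.\tag{10}$$

**Step 5: Parameters.** Put $\Xi=WJ\ln(kN)\ge2$, and take
$$n=\lceil\log_2(JWkN^2)\rceil\le3\Xi,\qquad q=\Xi^{-C_1},\qquad p=\Xi^{-C_2}.$$
Let $\tau_j=\sqrt{\ell_j+\mathrm{KL}(\mu_j\|\mu)}$. Using $N\ge\Xi^C$ and $\mathrm{KL}(\mu_j\|\mu)\le1/C$, equations (8)–(10) give
$$
\bar t\le\frac rk\cdot\frac{C_2}{C_2-C_1-1}+\frac1N,\qquad
\bar\pi\le\eta\le\frac{3+2LC_2}{C},
$$
$$
\bar\tau^2\le\rho\sigma^2+6\,\Xi^{2-C_1/2}+\frac L{\sqrt N}+\frac1C .
$$

Fix $\delta>0$ and take $B$ from Lemma 9. Choose, in this order, $K$ large, $\rho$ small, $C_1$ large, $C_2$ large, and $C$ large. These choices depend only on $\mu,L,\delta$. They can be made so that
$$
\sum_j(t_j+K\tau_j)\le(1+\delta)r,\qquad
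B(\bar\tau+\bar t/K+\bar\pi)\le\delta,\qquad
8m\sqrt\eta/\rho\le\delta .
$$
Now (6), Lemma 9, and (1) yield
$$
\mathbb E\|o-\widehat o\|^2\ge\sum_ja_j^2D_J(t_j+K\tau_j)-3\delta k
\ge\Phi_J(a,r)-(3+\sigma^2)\delta k .
$$
Take $\delta=\varepsilon/(3+\sigma^2)$. ∎

## D Proofs of the Upper Bounds

We first construct the finite family, then enforce the hard budget, and finally compute the two errors.

**A finite family.** Fix $\delta>0$. Choose a fixed-length quantizer with distortion at most $\delta$, and call its length $t_*$. Divide $[0,t_*]\times[0,\sigma^2]$ into squares of side at most $\delta$. For each square containing the mean length and distortion of a centroid quantizer, select one such quantizer of minimum height. These choices and the fixed-length quantizer, also with centroid reconstruction, form $\mathcal Q$.

Any $J$-batch quantizer can be replaced by a $J$-batch member of $\mathcal Q$, increasing its mean length and distortion by at most $\delta$ each. For every $t$ and $J$, some mixture over $\mathcal Q$ therefore has mean length at most $t+\delta$ and distortion at most $D_J(t)+2\delta$. Storing all padded paths takes a constant number $W_0$ of bits per token.

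**The budget.** Fix a small $\gamma>0$. Take rates $t_j$ within $\gamma k$ of the relevant infimum, and use the mixtures for
$$t_j'=(1-\gamma)t_j+\gamma r/(2k).$$
If $\delta\le\gamma/(4L)$, the expected total length is at most $(1-\gamma/4)r$.

The lengths are independent and bounded by $W_0$. This also holds for worst-case inputs, because the rotated values are independent and uniform. An early stop requires the tokens other than any given $j$ to use more than $r-W_0$ bits. For large $k$, Hoeffding's inequality bounds the probability of that event by $e^{-ck}$, where $c>0$ is a constant. The event is independent of token $j$. By Cauchy–Schwarz, early stops contribute at most $k^2\sigma^2e^{-ck}$ to the error.

**Independent values.** Without stopping, the token errors are independent and have mean zero. By (1), the total error is at most
$$\Phi_J(a,r)+(\gamma+\gamma\sigma^2+2\delta)k.$$
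This proves Theorem 1(b).

**Worst-case values.** Let $\mu$ be uniform on the sphere, and write $g=1-D_J$. This function is concave and nondecreasing, with $g(0)=0$. Quantizing the sign of one coordinate shows that $g(1)\ge g_1>0$, where $g_1$ depends only on $m$. Hence
$$g(t)\ge g_1\min\{t,1\},\qquad \Psi_J(a,r)+\|a\|^2=\inf_t\sum_j\frac{a_j^2}{g(t_j)}\le\frac{Lk}{g_1}.\tag{11}$$

Let $\widetilde g_j$ be one minus the distortion of the mixture $Q$ for token $j$. The centroid property gives
$$\mathbb E\langle Q(X),X\rangle=\mathbb E\|Q(X)\|^2=\widetilde g_j .$$
For a fixed unit vector $x$ and Haar matrix $O$, symmetry now gives $\mathbb E[O^\top Q(Ox)]=\widetilde g_jx$. The rescaled estimate is unbiased and has error $1/\widetilde g_j-1$. These errors are independent across tokens.

By (11), $g(t_j')\ge\gamma g_1/(2L)$. For sufficiently small $\delta$, it follows that
$$\widetilde g_j\ge(1-\gamma)g(t_j')\ge(1-\gamma)^2g(t_j).$$
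By (11) again, the total error is at most $\Psi_J(a,r)+O(\gamma Lk/g_1)+k^2e^{-ck}$. This proves the upper bound in Theorem 2. ∎

## E Proof of the Minimax Converse

The proof has three parts. We find a tilt at which the bias changes slowly, apply Proposition 10 there, and optimize over the tilt coefficients.

Let a protocol have worst-case error $\Delta$. By (11), we may assume $\Delta\le Lk/g_1$. Fix a constant $M\ge1/g_1$ and a vector $c\in[0,M]^k$. Use blocks of size $N=\lfloor T/k\rfloor$.

**Choosing the tilt.** For $\theta\in\mathbb R^m$ with $\|\theta\|\le\vartheta:=k^{-1/4}$, define a law $\Pr_\theta$ as follows. Each $S_j$ is uniform in its block. The selected value $x_{S_j}$ has law
$$\mu_j(dx)=(1+c_j\langle\theta,x\rangle)\,\mu(dx).$$
All other values have law $\mu$, and all draws are independent. We take $k$ large enough that $M\vartheta\le1/2$.

The bias $\phi(\theta)=\mathbb E_\theta[\widehat o-o]$ is a polynomial in $\theta$, and $\|\phi(\theta)\|\le\sqrt\Delta$. By the divergence theorem, some $\theta$ in the ball satisfies
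$$\operatorname{div}\phi(\theta)\ge-m\sqrt\Delta/\vartheta .$$
Fix this $\theta$. Differentiating the density gives
$$\operatorname{div}\phi(\theta)=\mathbb E_\theta\langle\widehat o-o,\zeta_\theta\rangle,\qquad
\zeta_\theta=\sum_j\frac{c_jx_{S_j}}{1+c_j\langle\theta,x_{S_j}\rangle}.$$

Put $\zeta=\sum_jc_j(x_{S_j}-\mathbb E_\theta x_{S_j})$. Each summand of $\zeta_\theta$ has mean zero. Thus $\zeta_\theta-\zeta$ is a sum of independent centered vectors, each with second moment at most $(2M^2\vartheta)^2$. By Cauchy–Schwarz,
$$\mathbb E_\theta\langle\widehat o-o,\zeta\rangle\ge-m\sqrt\Delta/\vartheta-2M^2\vartheta\sqrt{k\Delta}\ge-O(k^{3/4}).$$
The implied constant depends only on $m,L,M$. Expanding the square gives
$$\mathbb E_\theta\|\widehat o-o-\zeta\|^2\le\Delta+\sum_jc_j^2+O(k^{3/4}).\tag{12}$$

**Applying the block converse.** The left side of (12) is the error of the estimate $\widehat o+\sum_jc_j\mathbb E_\theta x_{S_j}$ for the target $\sum_j(a_j+c_j)x_{S_j}$. The query and values are dependent under $\Pr_\theta$, but we can restore independence by conditioning.

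Generate each unselected value in block $j$ by first drawing a fair label $\pm$ and then using the density $1\pm c_j\langle\theta,x\rangle$. Give $S_j$ the label $+$. Except with probability $ke^{-N/18}$, every block has at least $N'=\lfloor N/3\rfloor$ positive labels. Under (2), this probability tends to zero uniformly as $C\to\infty$.

On the good event, let $\mathcal B_j'$ be a uniform $N'$-subset of the positive positions in block $j$, subject to containing $S_j$. Condition on the labels, the sets $\mathcal B_j'$, and all values outside these sets. By symmetry, the positions $S_j$ are independent and uniform in $\mathcal B_j'$. The values in $\mathcal B_j'$ are independent with law $\mu_j$ and are independent of $S$.

This is a block experiment with $w\le8WkN'$ and $|d\mu_j/d\mu-1|\le Mk^{-1/4}$. Apply Proposition 10 to the weights $(a+c)/(M+1)$ and rescale. For $C$ large in terms of $m,L,M,\varepsilon$, equation (12) yields
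$$\Delta\ge\inf_t\sum_j\bigl[(a_j+c_j)^2D_J(t_j)-c_j^2\bigr]-\varepsilon k/2\tag{13}$$
for every $c\in[0,M]^k$.

**Optimizing the coefficients.** The sum in (13) is convex in $t$. It is continuous and concave in $c$, because $D_J\le1$. Since $[0,M]^k$ is compact and convex, the minimax theorem [28] permits exchanging the maximum over $c$ and the infimum over $t$.

Put $\tau=1/(Mg_1)\le1$. Given a feasible $t$, let $t_j'=\max\{t_j,\tau\}$. By (11), $g(t_j')\ge1/M$, so the choice $c_j=a_jD_J(t_j')/g(t_j')$ lies in $[0,M]$. It gives
$$(a_j+c_j)^2D_J(t_j)-c_j^2\ge(a_j+c_j)^2D_J(t_j')-c_j^2=a_j^2\frac{D_J(t_j')}{g(t_j')}.$$
Therefore $\Delta\ge\Psi_J(a,r+\tau k)-\varepsilon k/2$.

Dividing all rates by $1+L\tau$ restores the budget $r$. By concavity, this increases each $1/g(t_j')$ by a factor of at most $1+L\tau$. Equation (11) then gives
$$\Psi_J(a,r)\le\Psi_J(a,r+\tau k)+L^2\tau k/g_1 .$$
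Choose $M$ so that the last term is at most $\varepsilon k/2$. This completes the proof of Theorem 2. ∎

## F Wide Cells and the Access Hierarchy

### F.1 Proof of Theorem 3

Use the block experiment. Fix the protocol's coins and the values outside the blocks without increasing the average error. Let $A$ be the set of all probed cells. Draw an independent $U\sim\mathrm{Ber}(p)$ with $p=\delta/\Lambda$, and set
$$P=A\cup U,\qquad H=(P,Z_P).$$
For a set $F$ with proposed contents $z$,
$$\Pr\bigl(H=(F,z)\mid S,x\bigr)=\mathbf 1\{Z_F=z\}\,\Pr(U=F)\,p^{-|A|}\,\mathbf 1\{A\subseteq F\}.$$
Running the reader against $z$ determines whether it stays inside $F$ and, if so, determines $A$. The likelihood therefore factors into a function of $x$ and a function of $S$. Hence $S$ and $x$ are independent given $H$.

Since $S$ and $x$ are also unconditionally independent, (4) gives
$$I(S;H)\le I(S;P\mid x)\le r\ln(1/p).$$
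Lemma 8 applies with $\rho=\delta$ and the stated $\eta$.

It remains to bound the token errors. Put $\Theta=(Y,U,Z_U)$. Since $T\le2kN$,
$$I(x;\Theta)\le\tfrac12\delta mkN+pWT\ln2\le2\delta mkN .$$
Order the positions block by block. Independence of the values and the chain rule give
$$I(x_S;\Theta\mid S)\le\frac1N\sum_uI(x_u;\Theta\mid x_{<u})\le2\delta mk .$$
The pair $(H,Y)$ is determined by $S$, $\Theta$, and the reader's replies, which contain at most $\beta r$ bits. Thus the numbers $\iota_j=I(x_{S_j};H,Y\mid S)/m$ satisfy
$$\sum_j\iota_j\le(\beta r/m)\ln2+2\delta k .$$

The Gaussian rate–distortion bound gives $\Delta_j\ge me^{-2\iota_j}$. The function $e^{-2\iota}$ is $2$-Lipschitz on $[0,\infty)$. Removing the excess budget $2\delta k$ therefore changes $\sum_ja_j^2e^{-2\iota_j}$ by at most $4\delta k$. Substituting $t_j=\iota_j/\ln2$ in Lemma 8 proves the theorem. ∎

### F.2 Proof of Corollary 4

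For equal weights, convexity gives $\Phi_J(a,r)=kD_J(r/k)$. By Theorem 1, it suffices to compare the curves.

(a) The optimal two-level and four-level Gaussian distortions are $.3634$ and $.1175$ to four places [3]. The line through these points lies below the distortion at zero bits and is negative from three bits onward. It is therefore the convex envelope on $[1,2]$, and $D_1(1.55)=0.228\ldots$.

The optimal three-level quantizer has thresholds $\pm.612$ and distortion $.1902$ [3]. Its middle cell has probability above $.459$. Read one bit indicating that cell, and read the sign only if necessary. This uses two batches and fewer than $1.55$ bits on average.

(b) Give $J+2$ distinct points the probabilities $2^{-1},2^{-2},\dots,2^{-(J+1)},2^{-(J+1)}$. Let $h$ be their entropy in bits. The unary code shows that $D_{J+1}(h)=0$.

A lossless quantizer defines a prefix code. Its mean length equals $h$ only if its codeword lengths are $1,2,\dots,J+1,J+1$. In that case, a codeword of length $i$ shares its first $i-1$ bits with a longest codeword. Those bits determine whether a batch ends after bit $i$. The longest codeword therefore uses $J+1$ batches.

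All mean lengths are multiples of $2^{-(J+1)}$, so every lossless $J$-batch quantizer has mean length at least $h+2^{-(J+1)}$. A mixture of mean length at most $h$ must then put a fixed positive mass on quantizers that merge two support points. Their distortions are bounded away from zero. Hence $D_J(h)>0$. ∎
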